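# A Gradient TD Algorithm that Tracks LSTD with One Step-size: Convergence Rate Analysis without Feature Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Impression GTD (Yao, 2023) is an off-policy algorithm with one step-size, a replay buffer, and a per-step cost linear in the number of features $d$. Its main guarantee is linear convergence to a neighbourhood of the TD solution, at a rate governed by the smallest singular value of the TD matrix $A$. Other Gradient TD analyses remove the neighbourhood, but their finite-time bounds still deteriorate with the conditioning of the features. Least-squares TD (LSTD) has neither defect, but costs order $d^2$ per step.

We give an algorithm, Dyadic GTD, that uses a buffer, one step-size, and $O(d)$ operations per transition in the worst case. On a single Markov trajectory, its projected Bellman error is $\tilde O(1/t)$. Neither this bound nor its warm-up time depends on $\sigma_{\min}(A)$ or on an initial error, and $A$ may be singular.

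For every nonsingular $A$, the squared distance from the iterate to the *current* LSTD solution is $\tilde O(1/t^2)$. Hence there is no error floor, and the mean-squared error has the leading constant of LSTD. Both finite-time bounds are invariant under invertible linear changes of the features.

We also prove that the second exponent is optimal. No algorithm that uses at most $d^2/4$ operations per step can track LSTD to within $o(1/t)$ on all problems, whatever its memory.

## 1. Introduction

In off-policy learning, one policy is evaluated from data gathered by another. With linear function approximation, TD(0) can diverge on such data (Baird, 1995). There are two classical remedies. LSTD (Bradtke and Barto, 1996) solves the empirical TD equation exactly. Its value estimates do not depend on the basis chosen for the features, but it maintains a $d\times d$ matrix at every step. Gradient TD (GTD) algorithms (Sutton et al., 2008, 2009) cost $O(d)$ per step, but they have two step-sizes and are slow when $A$ is ill-conditioned.

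Yao (2023) removed the second step-size by drawing independent mini-batches from stored transitions. We ask how much more the same resources can deliver, and we look for an algorithm with five properties.

1. It has one step-size and uses $O(d)$ operations at every step.
2. It works on one off-policy trajectory, episodic or continuing.
3. It converges to the TD solution itself, with the asymptotic risk of LSTD.
4. Its finite-time bounds involve neither the conditioning of the features nor an initial error.
5. Up to logarithms, it approaches LSTD at the best order in $t$ that its budget allows.

Section 2 gives the setting and discusses earlier work. Section 3 describes a mini-batch solver, and Section 4 builds the online algorithm from it. Section 6 concludes.

The theory is in Section 5. Theorem 1 gives the two rates, and Corollary 1 gives the sharp mean-squared error. Proposition 2 and Theorem 2 are the statistical and computational lower bounds.

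## 2. Background, Related Work & Discussions

### 2.1 MDP

The observed transitions $Z_1,Z_2,\dots$ form a Markov chain with kernel $P$, invariant law $\mu$, and any initial law. A transition determines a feature vector $\phi\in\mathbb R^d$, a next feature vector $\phi'$, and a reward $r$. With discount factor $\gamma\in(0,1)$, put
$$\psi=\gamma\phi'-\phi,\qquad \delta(\theta)=r+\psi^\top\theta .$$
We use only the triple $(\phi,\psi,r)$, so importance ratios can be absorbed into $\psi$ and $r$. Define
$$A=\mathbb E_\mu[\phi\psi^\top],\quad b=\mathbb E_\mu[\phi r],\quad C=\mathbb E_\mu[\phi\phi^\top],\quad D=\mathbb E_\mu[\psi\psi^\top].$$
The averages over the first $t$ transitions are $A_t,b_t,C_t,D_t$, and the LSTD solution is $\hat\theta_t=-A_t^{-1}b_t$. We write $\|x\|_D^2=x^\top Dx$. Unmarked norms are Euclidean or operator norms.

**Assumption 1.** There is $\tau\ge1$ such that $\big|\sum_{j=1}^k(P^j(z,U)-\mu(U))\big|\le\tau$ for every transition $z$, measurable set $U$, and $k\ge1$.

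Independent transitions have $\tau=1$. For a uniformly ergodic chain, $\tau$ is at most twice the mixing time.

Every finite irreducible chain qualifies, even a periodic one. Indeed, if $\Pi$ has all rows equal to $\mu$, then $\sum_{j=1}^k(P^j-\Pi)=(P-P^{k+1})(\mathrm{Id}-P+\Pi)^{-1}$. This covers the finite episodic problems of Yao (2023), with the episodes placed end to end.

**Assumption 2.** The matrices $C$ and $D$ are nonsingular, and $A\theta+b=0$ has a solution $\theta^*$. There are $K$ and $\sigma\ge0$ such that $\mathbb E_\mu[\delta(\theta^*)^2]\le\sigma^2$ and every transition satisfies
$$\|\phi\|_{C^{-1}}^2\le K,\qquad \|\psi\|_{D^{-1}}^2\le K,\qquad \delta(\theta^*)^2\le K\sigma^2 .$$

Taking expectations shows that $K\ge d$. Yao (2023) assumes bounded features and rewards and a nonsingular $A$. These conditions imply Assumption 2, for instance with $\sigma=\sup|\delta(\theta^*)|$.

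We also use the least canonical correlation between $\phi$ and $\psi$,
$$\rho=\sigma_{\min}(C^{-1/2}AD^{-1/2})\in[0,1].$$
It is positive exactly when $A$ is nonsingular. The numbers $\tau,K,\sigma,\rho$ are unchanged by an invertible linear map of the features. In contrast, rescaling a single feature makes $\sigma_{\min}(A)$ arbitrarily small.

### 2.2 The NEU and MSPBE objectives, and Impression GTD

The two standard objectives are
$$\mathrm{NEU}(\theta)=\|A\theta+b\|^2,\qquad \mathrm{MSPBE}(\theta)=\|A\theta+b\|_{C^{-1}}^2 .$$
Since $\mathrm{NEU}\le\|C\|\,\mathrm{MSPBE}$, we bound the latter.

Impression GTD is stochastic gradient descent on NEU. It estimates $A^\top$ and $A\theta+b$ from two independent batches of size $m$. Theorem 3 of Yao (2023) gives a bound of the form
$$\mathbb E\|\theta_t-\theta^*\|^2\le q^t\|\theta_0-\theta^*\|^2+\text{constant}.$$
It requires $m$ to grow with $1/\sigma_{\min}(A)$, and $1-q$ is at most of order $\sigma_{\min}^2(A)/\|A\|^2$.

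The constant cannot be removed by a better analysis. Take one-step episodes with $\phi=1$, $\phi'=0$, and fresh fair rewards $\pm1$. The update is $\theta_{t+1}=(1-\alpha)\theta_t+\alpha\bar r_t$, where $\bar r_t$ is a batch mean. Thus $\mathbb E\theta_t^2\to\alpha/((2-\alpha)m)$, although $\theta^*=0$. This is why we change the algorithm.

Theorem 1 of the same paper states a bound on the NEU of the best iterate. Its first term is, at best,
$$\frac{2L_{\max}}{\sigma^2_{\min}(A)}\cdot\frac{\mathrm{NEU}(\theta_0)}{t},\qquad L_{\max}=\sup\|\phi\psi^\top\|^2. \tag{1}$$
The statement also subtracts a constant, which makes the bound vanish at a finite time. That part fails in the example above, where iterates started at $1$ remain there up to any given time with positive probability. We compare with (1) only, and our proofs use neither theorem.

### 2.3 Related work

**Rates for Gradient TD.** Lakshminarayanan and Szepesvári (2018) and Raj et al. (2022) obtain $O(1/t)$ rates by averaging. Li et al. (2023) give high-probability bounds for TDC. Under Markov noise, Haque et al. (2024) identify the exact $1/t$ term for GTD, GTD2 and TDC. Qian and Zhang (2025) prove an $\tilde O(1/t)$ rate for a projected algorithm with one step-size sequence. Na and Lee (2026) treat singular problems by regularization.

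Averaged linear stochastic approximation attains the covariance of LSTD (Mou et al., 2020; Durmus et al., 2024). The remainders proved there exceed $1/t$ in norm by a power of $t$, and they depend on the stability constants of the mean matrix.

**Freedom from conditioning.** For on-policy TD(0) with independent samples, Kobeissi and Berthier (2026) prove an $O(1/t)$ bound that does not involve $\lambda_{\min}(C)$. It retains the basis-dependent term $\|\theta_0-\theta^*\|^2$. Off-policy, basis-free bounds are known for LSTD itself (Perdomo et al., 2022; Amortila et al., 2026).

**Imitating a second-order method.** Prashanth et al. (2013) and Du et al. (2017) approximate LSTD on a fixed data set by $O(d)$ updates, at rates that depend on the conditioning. For convex minimization, Godichon-Baggioni and Werge (2023) and Godichon-Baggioni et al. (2026) give asymptotically efficient Newton methods with $O(d)$ average cost per sample.

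The closest precedent for our $1/t^2$ bound is Proposition 2 of Devraj et al. (2018). It couples a matrix momentum recursion to an idealized stochastic Newton recursion at that rate. It assumes a Hurwitz $A$ and martingale-difference noise, and the recursion multiplies by a $d\times d$ matrix at every step.

To our knowledge, neither bound of Theorem 1 was known for an off-policy algorithm with $O(d)$ cost.

## 3. A Preconditioned Mini-batch GTD Solver

Fix $T\ge d^2$, and let the buffer consist of the first $T$ transitions. A *batch* is a set of $d$ independent uniform draws from the buffer. With this batch size, one matrix-vector product costs no more than reading the batch, as in Godichon-Baggioni and Werge (2023).

**Preconditioners.** Draw $M=\lceil T/d\rceil$ batches. Compress batch $a$, with indices $i_1,\dots,i_d$, using fresh independent fair signs $s_1,\dots,s_d$:
$$(\tilde\phi_a,\tilde\psi_a,\tilde r_a)=d^{-1/2}\sum_{l=1}^d s_l\,(\phi_{i_l},\psi_{i_l},r_{i_l}).$$
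Then set
$$\tilde C=\frac1M\sum_a\tilde\phi_a\tilde\phi_a^\top,\qquad \tilde D=\frac1M\sum_a\tilde\psi_a\tilde\psi_a^\top,\qquad \theta^{\rm LS}=\arg\min_\theta\sum_a(\tilde r_a+\tilde\psi_a^\top\theta)^2. \tag{2}$$
Including both inverses, this takes $O(Md^2+d^3)=O(Td)$ operations.

This step is standard sketching (Sarlós, 2006; Rokhlin and Tygert, 2008), with a sparse sketch of the type used by Dereziński et al. (2021). The vector $\theta^{\rm LS}$ minimizes squared TD errors, so it is biased. However, it lies within $O(\sigma)$ of $\theta^*$ in the $D$-norm. This is what removes the initial error from our bounds.

**The solver.** The routine $\mathrm{Solve}(g,N)$ approximately solves $A_Tx=g$. Let $\alpha$ be the step-size and put $\beta=\sqrt{\alpha d/N}$. Start from $x_0=y_0=0$. For $k=0,\dots,N-1$, let $\tilde A_k$ be the average of $\phi\psi^\top$ over a fresh batch, and update
$$x_{k+1}=x_k-\beta\tilde D^{-1}\tilde A_k^\top y_k,\qquad y_{k+1}=y_k+\beta\tilde C^{-1}(\tilde A_kx_k-g). \tag{3}$$
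Return $\bar x=\frac1N\sum_{k<N}x_k$. The matrix $\tilde A_k$ is never formed, so an update costs $O(d^2)$.

Update (3) is a preconditioned saddle-point form of GTD (Liu et al., 2015), without the quadratic term in the helper vector. Averaging with a gain of order $N^{-1/2}$ follows Nemirovski et al. (2009); see Neu and Okolo (2024) for unconstrained bilinear problems.

## 4. Dyadic GTD

For any pilot vector $\theta^\circ$,
$$\hat\theta_t=\theta^\circ-\frac1tA_t^{-1}\sum_{i\le t}\phi_i\delta_i(\theta^\circ).$$
This is the classical one-step correction (van der Vaart, 1998, Section 5.7). We cannot afford to solve this system afresh at each step. Instead we cut the sum into blocks of dyadic lengths and solve for each block once, with effort proportional to its length.

The idea is that a block $I$ has a sum of size about $\sqrt{|I|}$, and its solve has relative error about $1/\sqrt{|I|}$. Every block therefore leaves about the same error, and only logarithmically many blocks are in use at once. The bookkeeping is the logarithmic method of Bentley and Saxe (1980), with work done in the background as in Overmars and van Leeuwen (1981).

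> **Algorithm 1: Dyadic GTD, with step-size $\alpha$.**
>
> Store every transition. For each power of two $T\ge\max\{d^2,2\}$, run the following instance. It supplies $\theta_t$ for $2T<t\le4T$.
>
> 1. Compute (2) and the pilot $\theta^\circ=\theta^{\rm LS}-\mathrm{Solve}(A_T\theta^{\rm LS}+b_T,\,M)$.
> 2. Let $J=\log_2(4T)$. Divide the stream, from its first transition, into *rounds* of $dJ$ transitions. For $0\le j<J$ and $a\ge1$, the $a$-th *block of level $j$* consists of rounds $(a-1)2^j+1,\dots,a2^j$.
> 3. For each block $I$ of level $j$, let $g_I=\sum_{i\in I}\phi_i\delta_i(\theta^\circ)$ and $x_I=\mathrm{Solve}(g_I,2^j)$. Perform one update of this call in each of the $2^j$ rounds that follow $I$. The block is then *finished*.
> 4. Let $\mathcal B_t$ be the set of blocks that are finished by time $t$ and lie in no larger finished block. Output
> $$\theta_t=\theta^\circ-\frac1t\sum_{I\in\mathcal B_t}x_I .$$
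>
> Output $0$ if no instance covers $t$, or if $\tilde C$ or $\tilde D$ is singular.

The step-size $\alpha$ is the only parameter. We count real arithmetic operations and random draws at unit cost.

**Proposition 1.** *The set $\mathcal B_t$ has at most two blocks of each level. These blocks partition $\{1,\dots,t\}\setminus I_0$, where $I_0$ is a final interval with $|I_0|<2dJ$. Algorithm 1 can be run with $O(d)$ operations at every step.*

**Proof.** After $q$ complete rounds, the finished blocks of level $j$ are those with $a\le\lfloor q/2^j\rfloor-1$. Level $j+1$ covers at least the first $2(\lfloor q/2^{j+1}\rfloor-1)\ge\lfloor q/2^j\rfloor-3$ of them, which leaves at most two. Level $0$ covers the first $q-1$ rounds. This proves the first two claims.

Adding a transition to the current round's sum costs $O(d)$. Every larger $g_I$ is the sum of the vectors of its two halves. When $I$ finishes, we update $\sum_{I\in\mathcal B_t}x_I$ by adding $x_I$ and subtracting the solutions of its halves, if it has any.

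A round thus needs at most $J$ solver updates and $O(J)$ further vector additions, or $O(Jd^2)$ operations. This work involves only earlier rounds, so it can be spread evenly over the $dJ$ steps of the round.

Instance $T$ performs Step 1, at cost $O(Td)$, during the times $(T,3T/2]$. During $(3T/2,2T]$ it replays the first $2T$ steps at four times their real speed. The replay never overtakes the data, because $4i\le3T/2+i$ for $i\le T/2$. The instance then runs in real time until $4T$. At most two instances are active at once. ∎

## 5. Analysis

We first give three lemmas and then prove the two rates. The lower bounds close the section.

Fix $\eta\in(0,1/2]$ and a time $t$, and let $T$ be the power of two with $2T<t\le4T$. Put
$$\Lambda=\tau K+1/\alpha,\qquad \ell=\log(t/\eta),\qquad n=c_0\Lambda\ell^2 .$$
Throughout the upper bounds, Assumptions 1 and 2 hold and
$$0<\alpha\le\frac1{12K},\qquad t\ge c\,(d^2+\Lambda)\,\ell^4. \tag{4}$$
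Here $c_0$ is a large universal constant, and $c$ is a universal constant that is large compared with $c_0$. The symbol $\lesssim$ hides universal factors that do not depend on $c$.

**Coordinates.** Suppose that $(\phi,\psi)$ is replaced by $(U\phi,V\psi)$, with $U$ and $V$ invertible. Substitution in (2) and (3) shows that every $\theta$ and $x$ is multiplied by $V^{-\top}$, every $y$ by $U^{-\top}$, and every $g$ by $U$. MSPBE and the $D$-norm of errors are unchanged. In Lemmas 1–3 and the proof of Theorem 1, we therefore take $C=D=\mathrm{Id}$.

**Lemma 1 (The trajectory).** *Let $w=(\phi,\psi,\delta(\theta^*)/\sigma)\in\mathbb R^{2d+1}$, with $0/0=0$. With probability at least $1-\eta/2$, every interval $I\subseteq\{1,\dots,t\}$ satisfies*
$$\Big\|\sum_{i\in I}\big(w_iw_i^\top-\mathbb E_\mu[ww^\top]\big)\Big\|\le\sqrt{n|I|}+n .$$

Call this event $G_1$. By (4), it implies that $C_T$ and $D_T$ are within $1/4$ of $\mathrm{Id}$.

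**Lemma 2 (The preconditioners).** *Given any trajectory in $G_1$, with probability at least $1-\eta/2$ both $\tilde C$ and $\tilde D$ are within $1/2$ of $\mathrm{Id}$.*

Both proofs are in the Appendix. Let $G$ be the event that both conclusions hold. It has probability at least $1-\eta$, and it is independent of the indices drawn by the solver.

The next lemma holds for every comparison vector $u$. This is what lets the algorithm adapt to $\rho$ without knowing it.

**Lemma 3 (The solver).** *Fix a trajectory and preconditioners in $G$, and fix $g,u\in\mathbb R^d$. Let $\bar x=\mathrm{Solve}(g,N)$ and $\omega=\sqrt{\alpha dN}$. With expectations taken over the batches of this call,*
$$\big(\mathbb E\|\bar x\|^2\big)^{1/2}+\omega\big(\mathbb E\|A_T\bar x-g\|^2\big)^{1/2}\lesssim\|u\|+\omega\|A_Tu-g\| .$$

**Proof.** Cauchy–Schwarz gives $\|A_T\|\le5/4$. For a fixed $x$,
$$\mathbb E\|\tilde A_kx\|^2\le\|A_Tx\|^2+\frac1{dT}\sum_{i\le T}\|\phi_i\|^2(\psi_i^\top x)^2\le\Big(\frac{25}{16}+\frac{5K}{4d}\Big)\|x\|^2\le\frac{3K}d\|x\|^2 .$$
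The same holds for $\tilde A_k^\top$. Put $B_k=\tilde C^{-1/2}\tilde A_k\tilde D^{-1/2}$, $B=\mathbb EB_k$ and $v=12K/d$. Then
$$\mathbb E\|B_kx\|^2\le v\|x\|^2,\qquad \mathbb E\|B_k^\top x\|^2\le v\|x\|^2,\qquad \beta^2vN=12\alpha K\le1,\qquad \omega=\beta N .$$

Replace $x,u,y,g$ by $\tilde D^{1/2}x,\ \tilde D^{1/2}u,\ \tilde C^{1/2}y,\ \tilde C^{-1/2}g$. This changes the norms in the lemma by bounded factors. In the new variables, $z_k=(x_k-u,\,y_k)$ satisfies
$$z_{k+1}=(\mathrm{Id}+\beta S_k)z_k+\beta\,(0,\,B_ku-g),\qquad S_k=\begin{pmatrix}0&-B_k^\top\\B_k&0\end{pmatrix}.$$
Since $S_k$ is skew-symmetric, $\mathbb E\|(\mathrm{Id}+\beta S_k)z\|^2\le(1+\beta^2v)\|z\|^2$ for fixed $z$.

Fix $k\le N$ and let $\Pi_j=(\mathrm{Id}+\beta S_{k-1})\cdots(\mathrm{Id}+\beta S_j)$, with $\Pi_k=\mathrm{Id}$. By independence, $\mathbb E\|\Pi_jz\|^2\le e\|z\|^2$. Unrolling the recursion gives
$$z_k=\Pi_0z_0+\beta\sum_{j<k}\Pi_{j+1}\big(0,(B_j-B)u\big)+\beta\sum_{j<k}\Pi_{j+1}\big(0,Bu-g\big).$$
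The terms of the first sum are orthogonal in $L^2$. Indeed, given $B_{j+1},B_{j+2},\dots$, term $j$ has mean zero and all later terms are fixed.

With $R=\|u\|+\omega\|Bu-g\|$, we obtain
$$\big(\mathbb E\|z_k\|^2\big)^{1/2}\le\sqrt e\,\big(\|u\|+\beta\sqrt{Nv}\,\|u\|+\omega\|Bu-g\|\big)\le4R .$$
So each $x_k$, and hence $\bar x$, has $L^2$ norm at most $5R$.

Summing the updates of $y$ gives
$$\omega(B\bar x-g)=y_N-\beta\sum_{k<N}(B_k-B)x_k .$$
The last term is a sum of martingale differences, with $L^2$ norm at most $5R\beta\sqrt{Nv}\le5R$. The left side therefore has $L^2$ norm at most $9R$. ∎

We can now prove the main result.

**Theorem 1 (Convergence rates of Dyadic GTD).** *There is a universal constant $c$ with the following property. Under Assumptions 1 and 2 and condition (4), there is an event $G$ of probability at least $1-\eta$ such that:*

1. *For every $A$, singular or not,*
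$$\mathbb E\big[\mathrm{MSPBE}(\theta_t)\,\mathbf 1_G\big]\le c\,\ell^6(\alpha\Lambda)^2\,\frac{\Lambda\sigma^2}{t}.$$
2. *If $A$ is nonsingular and $t\ge c\Lambda\ell^2/\rho^2$, then $A_t$ is nonsingular on $G$, and*
$$\mathbb E\big[\|\theta_t-\hat\theta_t\|_D^2\,\mathbf 1_G\big]\le c\,\ell^6\sigma^2\Big(\frac{\Lambda}{\rho^2t}\Big)^2 .$$

*In particular, for $\alpha=1/(12\tau K)$ the two bounds are $\tilde O(\tau K\sigma^2/t)$ and $\tilde O\big(\sigma^2(\tau K/(\rho^2t))^2\big)$.*

**Proof.** Write $[\![X]\!]=(\mathbb E[\|X\|^2\mathbf 1_G])^{1/2}$, which satisfies the triangle inequality. We apply Lemma 3 conditionally on the trajectory, the sketch and the input of the call. Put
$$\varepsilon=\sqrt{n/t},\qquad \kappa=\sqrt{\alpha n},\qquad \xi_s=A_s\theta^*+b_s .$$
The choice of constants gives $\varepsilon\le1/12$, $\kappa^2\ge J\ge1$, $dJ\le n$ and $Jn\le\sqrt{nt}$. By Lemma 1, on $G_1$,
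$$\|A_s-A\|\le3\varepsilon,\qquad\|\xi_s\|\le3\sigma\varepsilon\qquad\text{for } s\in\{T,t\}. \tag{5}$$

*The pilot.* Least squares is an orthogonal projection, so
$$\|\theta^{\rm LS}-\theta^*\|_{\tilde D}^2\le\frac1M\sum_a(\tilde r_a+\tilde\psi_a^\top\theta^*)^2 .$$
Given the trajectory, the right side has mean $\frac1T\sum_{i\le T}\delta_i(\theta^*)^2$. On $G_1$ this is at most $5\sigma^2/4$. Hence $[\![\theta^{\rm LS}-\theta^*]\!]\lesssim\sigma$.

The pilot's call has $g=A_T\theta^{\rm LS}+b_T$ and $\alpha t/4\le\omega^2\le\alpha t$. Thus $\omega\le\kappa/\varepsilon$ and $1/\omega\le2\varepsilon$. Choose $u=\theta^{\rm LS}-\theta^*$, so that $A_Tu-g=-\xi_T$.

The pilot's error $\Delta=\theta^\circ-\theta^*$ satisfies $\Delta=u-\bar x$ and $A_T\Delta=-\xi_T-(A_T\bar x-g)$. Lemma 3 and (5) give
$$[\![\Delta]\!]\lesssim\kappa\sigma,\qquad[\![A_T\Delta]\!]\lesssim\sigma\varepsilon. \tag{6}$$

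*The block sums.* Define $g_I$ as in Algorithm 1 for every interval $I\subseteq\{1,\dots,t\}$. Then
$$g_I=\sum_{i\in I}\phi_i\delta_i(\theta^*)+\sum_{i\in I}(\phi_i\psi_i^\top-A)\Delta+|I|(A-A_T)\Delta+|I|A_T\Delta .$$
Let $\sigma^\circ=\sigma+[\![\Delta]\!]$. Lemma 1, (5), (6) and $|I|\varepsilon\le\sqrt{n|I|}$ yield the first bound below. Summing over the levels with Proposition 1 yields the second:
$$[\![g_I]\!]\lesssim\sigma^\circ\big(\sqrt{n|I|}+n\big),\qquad\sum_{I\in\mathcal B_t}[\![g_I]\!]\lesssim\sigma^\circ\big(\sqrt{nt}+Jn\big)\lesssim\sigma^\circ\sqrt{nt}. \tag{7}$$

The call for a block $I$ has $\omega_I^2=\alpha|I|/J$, so $\sqrt{|I|/n}\le\omega_I\le\kappa/\varepsilon$. Lemma 3 with $u=0$ gives
$$[\![x_I]\!]\lesssim\frac\kappa\varepsilon[\![g_I]\!],\qquad[\![A_Tx_I-g_I]\!]\lesssim[\![g_I]\!]. \tag{8}$$

*Part 1.* By (5) and (6), $[\![A\Delta]\!]\lesssim\kappa\sigma\varepsilon$ and $\sigma^\circ\lesssim\kappa\sigma$. By (5) and (8), $[\![Ax_I]\!]\lesssim\kappa[\![g_I]\!]$. Therefore
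$$[\![A(\theta_t-\theta^*)]\!]\le[\![A\Delta]\!]+\frac1t\sum_{I\in\mathcal B_t}[\![Ax_I]\!]\lesssim\kappa^2\sigma\varepsilon .$$
The square of the right side is $\alpha^2n^3\sigma^2/t$, which proves Part 1.

*Part 2.* Now $\varepsilon\le\rho/6$, so (5) gives $\|A_T^{-1}\|\le2/\rho$ and $\|A_t^{-1}\|\le2/\rho$ on $G$. The second bound in (6) then gives $[\![\Delta]\!]\lesssim\sigma\varepsilon/\rho\le\sigma$. Hence $\sigma^\circ\lesssim\sigma$.

Lemma 3 with $u=A_T^{-1}g_I$ gives
$$[\![x_I]\!]\lesssim\frac{[\![g_I]\!]}\rho,\qquad[\![A_Tx_I-g_I]\!]\lesssim\frac{[\![g_I]\!]}{\rho}\sqrt{\frac n{|I|}}. \tag{9}$$
Combine (7) with (9) if $|I|\ge n$, and with (8) if $|I|<n$. In both cases,
$$[\![A_Tx_I-g_I]\!]\lesssim\sigma n/\rho. \tag{10}$$

By Proposition 1 and the definition of $\theta_t$,
$$tA_t(\theta_t-\hat\theta_t)=g_{I_0}+\sum_{I\in\mathcal B_t}(g_I-A_Tx_I)+(A_T-A_t)\sum_{I\in\mathcal B_t}x_I .$$
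We bound the three terms in the norm $[\![\cdot]\!]$.

- The first is $\lesssim\sigma n$, by (7) and $|I_0|\le2n$.
- The second is $\lesssim J\sigma n/\rho$, by (10).
- The third is $\lesssim\varepsilon\sigma\sqrt{nt}/\rho=\sigma n/\rho$, by (5), (7) and (9).

Hence $[\![\theta_t-\hat\theta_t]\!]\lesssim J\sigma n/(\rho^2t)$. Since $Jn\lesssim\Lambda\ell^3$, squaring proves Part 2. ∎

Clipping the output controls the complement of $G$. This gives a bound on the same quantity as Theorem 3 of Yao (2023).

**Corollary 1.** *Fix a problem that satisfies Assumptions 1 and 2 with $A$ nonsingular, and fix $\alpha\le1/(12K)$. Let $\bar\theta_t$ be $\theta_t$ with each coordinate clipped to $[-t,t]$, and let $\xi_t=\frac1t\sum_{i\le t}\phi_i\delta_i(\theta^*)$. As $t\to\infty$,*
$$\mathbb E\|\bar\theta_t-\theta^*+A^{-1}\xi_t\|^2=O\Big(\frac{\log^6t}{t^2}\Big),\qquad\mathbb E\|\bar\theta_t-\theta^*\|^2=\mathbb E\|A^{-1}\xi_t\|^2+O\Big(\frac{\log^3t}{t^{3/2}}\Big).$$
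*The term $\mathbb E\|A^{-1}\xi_t\|^2$ is $O(1/t)$. For i.i.d. transitions it equals $\operatorname{tr}(A^{-1}\Gamma A^{-\top})/t$, where $\Gamma=\mathbb E_\mu[\delta(\theta^*)^2\phi\phi^\top]$.*

**Proof.** Take $\eta=t^{-4}$ and let $\theta_t'=\theta^*-A^{-1}\xi_t$. On $G$, (5) gives
$$\hat\theta_t-\theta'_t=(A^{-1}-A_t^{-1})\xi_t=O(\log^2t/t).$$
The vector $\theta'_t$ is uniformly bounded, so it lies in $[-t,t]^d$ for large $t$. Then $\|\bar\theta_t-\theta'_t\|\le\min\{\|\theta_t-\theta'_t\|,\,2t\sqrt d\}$. Using Theorem 1 on $G$ and the second bound off $G$ proves the first claim.

For a bounded scalar function $f$ with $\mathbb E_\mu f=0$, Assumption 1 gives $|\sum_{j=1}^kP^jf|\le2\tau\|f\|_\infty$. Expanding the square gives $\mathbb E(\sum_{i\le t}f(Z_i))^2\le(1+4\tau)t\|f\|_\infty^2$. Thus $\mathbb E\|A^{-1}\xi_t\|^2=O(1/t)$, and Cauchy–Schwarz gives the second claim. The last formula is the variance of an i.i.d. mean. ∎

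**Comparison.** Theorem 1 contains no initial error and no floor. If $\sigma=0$, the iterate is an exact TD solution on $G$. A valid step-size needs only an upper bound on $K$, and no knowledge of $\tau$, $\rho$ or $\sigma_{\min}(A)$.

The terms $d^2$ and $K$ in (4) are no larger than the time scale already present in (1). To see this, let $R=\sup\|\phi\|\cdot\sup\|\psi\|$, so that $R^2=L_{\max}$ when the feature vectors have a common norm. The nuclear norm of $A$ is at most $R$. Also, $\sigma^2_{\min}(A)$ is at most both $\lambda_{\min}(C)\|D\|$ and $\lambda_{\min}(D)\|C\|$. Hence
$$\max\{d^2,K\}\le R^2/\sigma_{\min}^2(A).$$
For $d\ge2$, rescaling one feature makes the right side arbitrarily large and leaves the left side unchanged.

The parameter $\rho$ is benign for on-policy data, where $\mathbb E_\mu[\phi'\phi'^\top]\preceq C$. A familiar identity (compare Ollivier, 2018) gives
$$-2x^\top Ax=\|x\|_D^2+\|x\|_C^2-\gamma^2\mathbb E_\mu(\phi'^\top x)^2\ge2\sqrt{1-\gamma^2}\,\|x\|_D\|x\|_C .$$
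Since $|x^\top Ax|\le\|x\|_C\|Ax\|_{C^{-1}}$, it follows that $\rho^2\ge1-\gamma^2$.

We now show that the remaining parameters are needed.

**Proposition 2 (Statistical lower bound).** *Let $K,\tau\ge1$, $\rho\in(0,1]$, $\sigma>0$ and $t\ge\tau$. There are two one-dimensional problems that satisfy Assumptions 1 and 2 with these parameters and have the following property. Any estimator $\theta$ based on $t$ transitions satisfies, on one of them,*
$$\mathbb E\,\mathrm{MSPBE}(\theta)=\rho^2\,\mathbb E\|\theta-\theta^*\|_D^2\ge\frac{\sigma^2}{192}\min\Big\{\rho^2,\frac{\tau K}t\Big\}.$$

**Proof.** We use Le Cam's two-point method. Let $\vartheta^2=\min\{\rho^2,\tau K/t\}/12$. Under $\mu_\pm$, the triple $(\phi,\psi,r)$ is zero with probability $1-1/K$. Otherwise it equals $\sqrt K(1,s_1,\sigma s_2/2)$, where $s_1,s_2$ are independent signs with means $\rho$ and $\pm\vartheta$.

Then $C=D=1$, $A=\rho$ and $\theta^*=\mp\sigma\vartheta/(2\rho)$. Assumption 2 holds because $\vartheta\le\rho$. Start the chain from $\mu_\pm$. At each step, redraw the transition with probability $1/\tau$ and otherwise repeat it. This chain satisfies Assumption 1.

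The expected number of fresh nonzero draws is at most $2t/(\tau K)$. Each contributes $\vartheta\log\frac{1+\vartheta}{1-\vartheta}\le3\vartheta^2$ to the Kullback–Leibler divergence. The total is at most $1/2$, even if the redraw times are revealed. By Pinsker's inequality, the two laws are within $1/2$ in total variation. So under one of them, $|\theta-\theta^*|\ge\sigma\vartheta/(2\rho)$ with probability at least $1/4$. ∎

Thus, for $\alpha=1/(12\tau K)$, Part 1 is minimax optimal in $\tau,K,\sigma,t$ up to logarithms. Part 2 starts, apart from the $d^2$ term and logarithms, at $t\approx\tau K/\rho^2$. Before that time no estimator can guarantee a $D$-norm error much below $\sigma$.

It remains to ask whether a cheap algorithm can stay closer to LSTD than order $1/t$. Say that an online algorithm *uses at most $p$ operations per step* if the following holds. Given the past and the algorithm's own randomness, $\theta_t$ is computed from $(\phi_t,\psi_t,r_t)$ by a computation tree of depth at most $p$.

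Each node of the tree applies $+,-,\times,\div$ or a two-way comparison to inputs, earlier results or real constants. Each leaf outputs $d$ such values. The tree and its constants may be arbitrary measurable functions of the past, so memory and precomputation are free. Algorithm 1 fits this model with $p=O(d)$.

**Theorem 2 (Computational lower bound).** *Let $d\ge5$. There are a number $\epsilon>0$ and an i.i.d. problem, satisfying Assumptions 1 and 2 with $A$ nonsingular, such that every algorithm that uses at most $d^2/4$ operations per step has*
$$\liminf_{t\to\infty}\ \Pr\big(\|\theta_t-\hat\theta_t\|\ge\epsilon/t\big)\ge\epsilon .$$

The proof adapts the parameter counting used to show that a generic matrix-vector product needs order $d^2$ operations (see Winograd, 1970). We use three facts from Bochnak et al. (1998, Chapter 2). A semialgebraic image of a semialgebraic subset of $\mathbb R^q$ is semialgebraic and has dimension at most $q$. Taking the closure preserves dimension. A semialgebraic set of less than full dimension is Lebesgue-null.

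**Proof.** Let $\phi$ and $\zeta$ be independent and uniform on $[-1,1]^d$. For an invertible matrix $H$, set $\psi=H\phi+\zeta$ and $r=1$. Then $A=H^\top/3$ and $\theta^*=0$, and both assumptions hold. Put $W=-A^{-1}$. By the strong law of large numbers, almost surely
$$t(\hat\theta_t-\hat\theta_{t-1})=-A_t^{-1}\phi_t\,(1+\psi_t^\top\hat\theta_{t-1})=W\phi_t+o(1). \tag{11}$$

Let $p=\lfloor d^2/4\rfloor$. Consider the programs with no branching and at most $p$ operations, followed by a map $\theta\mapsto\lambda(\theta-\theta')$ with $\lambda\in\mathbb R$ and $\theta'\in\mathbb R^d$. There are finitely many shapes of such a program. Each has at most $2p+2d+1<d^2$ real constants.

Let $\mathcal V$ be the set of triples $(\Phi,\Psi,F)$ of $d\times d$ matrices for which a single such program maps the $j$-th columns of $\Phi$ and $\Psi$ to the $j$-th column of $F$, for every $j$. This set is a finite union of images of rational maps in fewer than $3d^2$ variables. Its closure is therefore a null set in $\mathbb R^{3d^2}$.

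Now let the columns of $(\Phi,\Psi)$ be $d$ independent copies of $(\phi,\psi)$. Suppose for a moment that $H$ is drawn from a density. Then $(H,\Phi,\Psi)$ has a density. So does $(\Phi,\Psi,W\Phi)$, since the map between them is a diffeomorphism where $H$ and $\Phi$ are invertible.

By Fubini's theorem, we can fix an invertible $H$ for which the Frobenius distance $X$ from $(\Phi,\Psi,W\Phi)$ to $\mathcal V$ is almost surely positive. Let $\pi_0=2^{-pd}$, and choose $a>0$ with $\Pr(X\le a\sqrt d)\le\pi_0/2$. These choices do not depend on $t$ or on the algorithm.

Condition on the past and on the algorithm's randomness. Let $f(z)$ be the value of $t(\theta_t-\hat\theta_{t-1})$ when $Z_t=z$, with $\hat\theta_{t-1}=0$ if it is undefined. Apply $f$ to the $d$ independent copies and collect the results in a matrix $F$.

The tree has at most $2^p$ leaves, so by Jensen's inequality all copies reach the same leaf with probability at least $\pi_0$. In that case $(\Phi,\Psi,F)\in\mathcal V$, and hence $\|F-W\Phi\|_{\rm F}\ge X$. With probability at least $\pi_0/2$, some column of $F-W\Phi$ therefore has norm above $a$. The columns are identically distributed, so a union bound gives
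$$\Pr\big(\|t(\theta_t-\hat\theta_{t-1})-W\phi_t\|>a\big)\ge\frac{\pi_0}{2d}.$$
Together with (11), this proves the theorem with $\epsilon=\min\{a/2,\ \pi_0/(2d)\}$. ∎

## 6. Conclusion and Discussion

With a buffer, one step-size and $O(d)$ operations per step, off-policy evaluation can follow LSTD to within $\tilde O(1/t)$, however the features are scaled. Raising the budget to $d^2/4$ operations does not improve this exponent.

The results have several limits. Theorem 2 uses continuously distributed features, and it fixes the exponent of $t$ but not the constant or the logarithms. The threshold $\tau K/\rho^2$ is optimal over the class of problems, and LSTD may become accurate sooner on a particular one. The step-size needs a bound on $K$, and the analysis assumes exact arithmetic. The algorithm is also more elaborate than Impression GTD, and we have not tested it empirically.

## Appendix A

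Both proofs use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) in the following form. Let $X_i$ be independent, centred $d_1\times d_2$ matrices with $\|X_i\|\le R$. Suppose that $\|\sum_i\mathbb EX_iX_i^\top\|$ and $\|\sum_i\mathbb EX_i^\top X_i\|$ are at most $V$. Then, for $h>0$,
$$\Pr\Big(\Big\|\sum_iX_i\Big\|>\sqrt{2Vh}+Rh\Big)\le(d_1+d_2)e^{-h}. \tag{12}$$
We take $h=\lceil10\ell\rceil$, so that $e^{-h}\le(\eta/t)^{10}$ and $2^{-h}\le(\eta/t)^6$.

### A.1 Proof of Lemma 1

The argument is the usual blocking method (Yu, 1994), preceded by a random thinning that removes periodicity.

We have $\|w\|^2\le3K$. Also $\|\mathbb E_\mu[ww^\top]\|\le3$, since this positive semidefinite matrix has three diagonal blocks of norm at most one. So $X=ww^\top-\mathbb E_\mu[ww^\top]$ satisfies $\|X\|\le3K$ and $\|\mathbb E_\mu X^2\|\le9K$.

Give each time index one of $k=\lceil4\tau\rceil$ colours, uniformly and independently of everything else. The transitions of one colour form a Markov chain with kernel
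$$Q=\sum_{j\ge1}p_jP^j,\qquad p_j=k^{-1}(1-1/k)^{j-1}.$$
Summation by parts and Assumption 1 give
$$|Q(z,U)-\mu(U)|=\Big|\sum_{j\ge1}(p_j-p_{j+1})\sum_{i=1}^j\big(P^i(z,U)-\mu(U)\big)\Big|\le p_1\tau\le\frac14 .$$
Thus $Q$ contracts total variation by a factor of $1/2$, and $Q^h(z,\cdot)$ is within $2^{-h}$ of $\mu$ for every $z$.

For each colour, set aside its first $h$ transitions and split the rest by rank modulo $h$. This gives $kh$ subsequences. The first $t$ terms of each are within $t2^{-h}$, in total variation, of an i.i.d. sample from $\mu$.

Apply (12) to each of the at most $t^2$ runs of consecutive terms among those $t$, in each subsequence. Every run of length $s$ then satisfies $\|\sum X\|\le\sqrt{18Ksh}+3Kh$, except on an event of probability at most
$$kh\big(t2^{-h}+t^2(4d+2)e^{-h}\big)\le\eta/2 .$$
The last step uses $kh\le t$ and $4d+2\le t$, which follow from (4).

An interval $I\subseteq\{1,\dots,t\}$ meets each subsequence in one such run, and it contains at most $kh$ of the terms set aside. By Cauchy–Schwarz,
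$$\Big\|\sum_{i\in I}X_i\Big\|\le\sqrt{18Kkh^2|I|}+3Kkh^2+3Kkh\le\sqrt{n|I|}+n ,$$
provided $c_0$ is large enough. This conclusion does not involve the colours. ∎

### A.2 Proof of Lemma 2

Condition on a trajectory in $G_1$. The vectors $\tilde\phi_a$ are i.i.d., with $\mathbb E[\tilde\phi_a\tilde\phi_a^\top]=C_T$ and $\|\tilde\phi_a\|^2\le dK$. Each is a sum of independent centred vectors of norm at most $\sqrt{K/d}$, with total variance $\operatorname{tr}C_T\le2d$. By (12),
$$\|\tilde\phi_a\|^2\le R:=8h^2(d+K/d),$$
except with probability at most $(d+1)e^{-h}$.

Let $Y_a=\tilde\phi_a\tilde\phi_a^\top\mathbf 1\{\|\tilde\phi_a\|^2\le R\}$. Then
$$\|\mathbb EY_a-C_T\|\le dK(d+1)e^{-h}\le1/8 .$$
Moreover, $\|Y_a-\mathbb EY_a\|\le R$ and $\|\mathbb EY_a^2\|\le2R$. By (12) again, except with probability at most $2de^{-h}$,
$$\Big\|\frac1M\sum_a(Y_a-\mathbb EY_a)\Big\|\le2\sqrt{\frac{Rh}M}+\frac{Rh}M\le\frac18 .$$
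The last inequality holds because $Rh/M\le32h^3(d^2+K)/t$, which is small by (4).

Outside an event of probability $(M(d+1)+2d)e^{-h}\le\eta/4$, no truncation occurs and this bound holds. Then $\|\tilde C-C_T\|\le1/4$, so $\|\tilde C-\mathrm{Id}\|\le1/2$. The same argument applies to $\tilde D$, and a union bound completes the proof. ∎
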